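\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{The Complexity of Parametric Sequence Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric alignment finds the optimal alignments of two sequences for all values of the scoring parameters. The known methods, including polytope propagation, spend one quadratic dynamic program on each optimality region. We show that for linear gap penalties this is far more than necessary. For sequences of length $n$, arbitrary real scores and one free parameter, all $K$ regions can be found in time $\tO(K^{1/2}n^2)$, which is at most $\tO(n^{5/2})$. The exponent $5/2$ is optimal, even for alphabets of bounded size, unless the satisfiability of Boolean formulas of exponential size can be decided exponentially faster than by exhaustive search. For the classical model with a mismatch penalty and a gap penalty, we lower the bound $O(n^{8/3})$ of Gusfield, Balasubramanian and Naor to $\tO(n^{34/15})$. With $d$ free parameters our upper and lower exponents are $d+1+\frac{2}{d+2}$ and $d+1+\frac{1}{d+1}$.
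\end{abstract}

\section{The Cost of Parametric Inference for Sequence Alignment}

The best alignment of two sequences depends on parameters that are known only roughly. Pachter and Sturmfels \cite{PS} argued that one should therefore solve the problem for all parameter values, and that this need not cost much more than solving it once. We determine how much more it costs. For linear gap penalties, our findings are these:

\textbf{(a) With one free parameter, $K$ optimal alignments cost about $\sqrt K$ dynamic programs.}

\textbf{(b) In the classical two-parameter model, about $K^{2/5}$ dynamic programs suffice.}

\textbf{(c) Improving the square root in (a) would give an exponentially faster satisfiability algorithm.}

\vskip .1cm

An alignment of two sequences of length at most $n$ is a path from the upper left to the lower right corner of their \emph{alignment graph}. This is a grid with edges directed right, down, and diagonally down and right. We give each edge $e$ a score $a_e+c_e\cdot t$. Here $t\in{\bf R}^d$ is the vector of free parameters, $a_e$ is real, and $c_e\in{\bf Z}^d$ has entries bounded by a constant. This covers the pair hidden Markov model of \cite[\S 4]{PS} when the transition scores are zero and all but $d$ of the logarithmic output parameters are fixed. It also covers position-specific scores.

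Let $F(t)$ be the largest total score of an alignment. An \emph{explanation} is an affine function that agrees with $F$ on a nonempty open set. The explanations correspond to the vertices of the regular subdivision in \cite[\S 5]{PS}. They have distinct integer slope vectors, so their number $K$ is $O(n^d)$. The two inference problems are:
\begin{enumerate}
\item[1.] computing $F(t)$ for one given $t$;
\item[2.] listing all $K$ explanations.
\end{enumerate}

Dynamic programming solves Problem 1 in time $O(n^2)$. Problem 2 goes back to Waterman, Eggert and Lander \cite{WEL} and to Gusfield, Balasubramanian and Naor \cite{GBN}. The latter solved it in time $O(Kn^2)$ when the score depends only on the numbers of mismatches and spaces, and they proved that $K=O(n^{2/3})$ in this case. That bound on $K$ is sharp \cite{FSS,Vinzant}. The program XPARAL \cite{GS}, polytope propagation \cite{PS}, and the incremental convex hull method used on whole genomes \cite{Dewey} all have running time bounds of at least $n^2$ per explanation. We know of no earlier method that saves a power of $n$ on this cost.

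\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Model & Earlier bound & This paper & Conditional lower bound\\ \hline
One free parameter & $n^3$ & $n^{5/2}$ (Thm.~\ref{one}) & $n^{5/2}$ (Thm.~\ref{hard})\\
Mismatches and spaces & $n^{8/3}$ & $n^{34/15}$ (Thm.~\ref{two}) & $n^2$ \cite{AHVW}\\
$d$ free parameters & $n^{d+2}$ & $n^{d+1+\frac{2}{d+2}}$ (Thm.~\ref{many}) & $n^{d+1+\frac{1}{d+1}}$ (Thm.~\ref{hard})\\ \hline
\end{tabular}
\end{center}
\caption{Worst-case cost of Problem 2, up to factors $n^{o(1)}$.}
\end{table}

The algorithms behind (a) and (b) are deterministic and their bounds are unconditional. We count arithmetic operations and comparisons, and $\tO$ hides powers of $\log n$.

Statement (c) is a reduction from the satisfiability of formulas with $N$ variables and $2^{\delta N}$ leaves. Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW} used large formulas as a barrier to solving Problem 1 in subquadratic time. We do not use the all-pairs shortest paths hypothesis or the strong exponential time hypothesis, for which refutations were announced in 2026 (see \cite{AV,Unpred}). We know of no exponential improvement on exhaustive search for formulas of exponential size.

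Section 2 reviews alignment by blocks. Section 3 contains the main algorithmic idea, a pruned form of polygon propagation, and Section 4 derives (a) and (b) from it. Section 5 proves (c). Section 6 treats local alignment and several parameters.

\section{Alignment with Blocks}

Consider a rectangle $\cal R$ in the alignment graph. Its \emph{inputs} are the vertices of its left side, read upwards, followed by those of its top side, read rightwards. Its \emph{outputs} are the vertices of its bottom side, read rightwards, followed by those of its right side, read upwards. Let $D(i,j)$ be the best score of a path from input $i$ to output $j$. This \emph{entry} is a convex piecewise-linear function of $t$, or $-\infty$ if there is no path.

If $i<i'$ and $j<j'$, then any path from $i$ to $j'$ meets any path from $i'$ to $j$. Exchanging their tails gives the \emph{Monge inequality} \cite{AALM}, valid for all $t$:
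\begin{equation}\label{monge}
D(i,j)+D(i',j')\ \geq\ D(i,j')+D(i',j).
\end{equation}

Fix $t$ and real numbers $\phi_i$ indexed by some of the inputs. Among the outputs $j$ reachable from these inputs, the smallest $i$ maximizing $\phi_i+D(i,j)$ is nondecreasing in $j$, by (\ref{monge}). We can therefore treat the middle output first and recurse on both sides. If $\cal R$ has sides at most $s$, this finds all the maxima by looking at $O(s\log s)$ entries. We call this procedure \emph{matrix searching} \cite{SMAWK}.

To \emph{evaluate} a convex function at $t$ will mean to return its value and an integer subgradient. The following use of blocks is standard for fixed scores \cite{CLZ}.

\begin{prop}\label{blocks}
Cut the alignment graph into $b\times b$ blocks, truncated at the border. If every entry of every block can be evaluated in time $\tO(1)$, then $F$ can be evaluated in time $\tO(n^2/b)$.
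\end{prop}

\begin{proof}
Let $\phi_v$ be the best score of a path from the upper left corner to $v$. We compute it directly on the first row and column. For an output $j$ of a block we have $\phi_j=\max_i(\phi_i+D(i,j))$. We process the $O(n^2/b^2)$ blocks row by row, using matrix searching in each. Tracing back the maximizers gives a chain of entries whose sum is at most $F$ everywhere and equals $F$ at $t$. The sum of their subgradients is a subgradient of $F$.
\end{proof}

It remains to compute the entries as functions of $t$. For $d=1$, a block has $O(b^2)$ entries with $O(b)$ pieces each, while polygon propagation from every input takes time $O(b^4)$. Matrix searching does not directly close this gap, because different entries have their breakpoints at different values of $t$.

\section{Pruned Polygon Propagation}

In this section $d=1$, and we fix an interval $W=[t_0,t_1]$. A \emph{line} is an affine function on $W$. We write $\ell\leq\ell'$ if this inequality holds on all of $W$. The \emph{table} of a rectangle lists the linear pieces of each entry on $W$, in order. Each piece is the score of a path, so the line extending it never exceeds the entry.

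\begin{defn}
Consider sets of score lines of paths from $i$ to $j$ that contain a line optimal at $t_0$ and a line optimal at $t_1$. The \emph{width} $\kappa_W(i,j)$ is the largest number of maximal elements in such a set. We write $\kappa_W({\cal R})$ for the sum of the widths of the finite entries of $\cal R$.
\end{defn}

The pieces of an entry form such a set, and all of them are maximal. So the table of $\cal R$ has at most $\kappa_W({\cal R})$ pieces. The next theorem shows that the widths also bound the time needed to compute it.

\begin{thm}[Pruned propagation]\label{merge}
Let $\cal R$ be a rectangle with sides at most $s$, cut along a grid line into ${\cal R}_1$ and ${\cal R}_2$. The table of $\cal R$ can be computed from those of ${\cal R}_1$ and ${\cal R}_2$ in time
\[ \tO\bigl(s^2+\kappa_W({\cal R}_1)+\kappa_W({\cal R}_2)+\kappa_W({\cal R})\bigr). \]
\end{thm}

\begin{proof}
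Let ${\cal R}_1$ be the upper or left part, and denote the entries of the two parts by $D_1$ and $D_2$. Entries with both endpoints in one part are copied. The other finite entries are
\[ D(i,j)=\max_m V_m(i,j),\qquad V_m(i,j)=D_1(i,m)+D_2(m,j). \]
Here $m$ runs over the common side, whose orders as outputs of ${\cal R}_1$ and as inputs of ${\cal R}_2$ agree. We call the smallest maximizing $m$ the \emph{leader} at $(i,j,t)$.

Suppose that $V_m(i,j)$, $V_{m'}(i,j)$ and $V_m(i,j')$ are finite and that $(m'-m)(j'-j)\geq0$. Then (\ref{monge}) for $D_2$ gives
\begin{equation}\label{persist}
V_{m'}(i,j')-V_m(i,j')\ \geq\ V_{m'}(i,j)-V_m(i,j).
\end{equation}
The same holds when we move $i$ instead of $j$, by (\ref{monge}) for $D_1$.

\emph{Searches.} The breakpoints in the two given tables cut $W$ into elementary intervals. Build a balanced binary tree on these, and identify each node with the union of its leaves. The interval of a piece is the union of the $O(\log n)$ maximal nodes that it contains. We call these the \emph{nodes of the piece}.

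For every piece $\alpha$ of an entry $D_1(i,m)$, and every node $T$ of $\alpha$, we open a \emph{search}. Its list consists of all $j$ such that some piece $\beta$ of $D_2(m,j)$ has a node containing $T$. To \emph{test} $j$ is to submit the pair $(m,\alpha+\beta)$ to the entry $(i,j)$. The line $\alpha+\beta$ equals $V_m(i,j)$ on $T$ and is at most $V_m(i,j)$ on $W$. Symmetrically, we open a search over inputs $i$ for every node of every piece of $D_2(m,j)$.

The lists are not written out. For each $m$ and each node $T'$ that occurs, we store the sorted set of $j$ such that $T'$ is a node of a piece of $D_2(m,j)$. We do the same for $D_1$. A list is a disjoint union of $O(\log n)$ stored sets, so the median of any range of it can be found in time $\tO(1)$.

\emph{Rounds.} Each search keeps disjoint ranges of its list, starting with the whole list. All searches advance together. In one round, the median of every nonempty range is tested. Each entry $(i,j)$ collects the pairs submitted to it in this round. It adds two reference pairs $(m,\ell)$, where $\ell$ is the score of a path through $m$ that is optimal at $t_0$, respectively at $t_1$. All reference pairs are found beforehand in time $\tO(s^2)$, by matrix searching for each $i$.

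We say that $(m',\ell')$ \emph{beats} $(m,\ell)$ if $\ell'\geq\ell$, and either $\ell'\neq\ell$ or $m'<m$. Sort the pairs at an entry by decreasing $\ell(t_0)$, then decreasing $\ell(t_1)$, then increasing $m$. One scan then finds, for each beaten pair, a pair that beats it.

A tested median is always removed from its range. If its pair is unbeaten, both halves of the range are kept. Suppose instead that its pair $(m,\ell)$ is beaten by $(m',\ell')$. In the interior of the node $T$ of the search we have
\[ V_m(i,j)=\ell\leq\ell'\leq V_{m'}(i,j), \]
and the first inequality is strict unless $m'<m$. In particular $m'\neq m$. We discard the upper half of the range if $m'>m$, and the lower half if $m'<m$. By (\ref{persist}), $m$ is not the leader at any discarded entry for any $t$ in the interior of $T$.

Every round halves the lengths of the ranges, so there are $O(\log n)$ rounds. At the end we compute, for each entry, the upper envelope of all lines ever submitted to it.

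\emph{Correctness.} Let $t$ be interior to an elementary interval, let $m$ be the leader at $(i,j,t)$, and let $\alpha,\beta$ be the pieces of $D_1(i,m)$ and $D_2(m,j)$ at $t$. Their nodes containing $t$ are nested. By symmetry assume that the node $T$ of $\alpha$ is the smaller one. Then $j$ is on the list of the search for $(\alpha,T)$. It cannot lie in a discarded half, so it is tested. Hence the computed envelope equals $D(i,j)$ at $t$, and by continuity on all of $W$.

\emph{Running time.} At the start there are $\tO(\kappa_W({\cal R}_1)+\kappa_W({\cal R}_2))$ ranges. Only an unbeaten test increases their number, and it adds at most one. In a given round, the entry $(i,j)$ has at most $\kappa_W(i,j)$ distinct unbeaten pairs, one for each maximal line.

A submitted pair $(m,\ell)$ determines its pieces $\alpha$ and $\beta$, because the slope of $V_m(i,j)$ strictly increases whenever either piece changes. These two pieces have $O(\log n)$ nodes, so the pair is submitted $O(\log n)$ times. Each round therefore adds $\tO(\kappa_W({\cal R}))$ ranges. This bounds the total number of tests as claimed, and the sorting and the envelopes cost $\tO(1)$ per test.
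\end{proof}

The widths are small because the slopes are integers. They are smaller still, on average, if the intercepts are integers too. A \emph{Farey interval of order $Q$} is an interval between consecutive reduced fractions $p/q<p'/q'$ with denominators at most $Q$. It has length $1/(qq')$, and $q+q'>Q$.

\begin{prop}\label{width}
Let $(i,j)$ be a finite entry of a rectangle with sides at most $s$.
\begin{enumerate}
\item[(i)] For every interval $W$ we have $\kappa_W(i,j)=O(s)$.
\item[(ii)] If all $a_e$ are integers, then $\sum_W\kappa_W(i,j)=O(Q^2+s/Q)$, where $W$ runs over the Farey intervals of order $Q$ in $[-1,1]$.
\end{enumerate}
\end{prop}

\begin{proof}
Parallel lines are comparable, and only $O(s)$ slopes occur. This proves (i).

For (ii), let $t_0=p/q$ and $t_1=p'/q'$. By symmetry assume $q'>Q/2$. Take a set as in the definition of width. Let $\ell_0,\ell_1$ be lines in it that are optimal at $t_0,t_1$, with slopes $\sigma_0,\sigma_1$. A maximal line $\ell$ satisfies
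\[ \ell_1(t_0)\leq\ell(t_0)\leq\ell_0(t_0), \]
since otherwise it would lie below $\ell_1$. Distinct maximal lines have distinct values at $t_0$, and these values are multiples of $1/q$. From $\ell_0(t_1)\leq\ell_1(t_1)$ we get $\ell_0(t_0)-\ell_1(t_0)\leq(\sigma_1-\sigma_0)/(qq')$. So there are at most $1+2(\sigma_1-\sigma_0)/Q$ maximal lines.

Now $\sigma_1-\sigma_0$ is at most the sum of the jumps in slope of $D(i,j)$, as a function on ${\bf R}$, at the points of the closed interval $W$. Each point lies in at most two of the $O(Q^2)$ intervals, and all jumps together sum to $O(s)$.
\end{proof}

\section{Fast Parametric Alignment}

We now balance the cost of the tables against the cost of evaluating $F$. The method of Eisner and Severance \cite{ES} reconstructs a convex function with $K$ linear pieces on an interval from $O(K)$ evaluations. It repeatedly evaluates the function where two consecutive known tangent lines meet.

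\begin{thm}\label{one}
For one free parameter and arbitrary real scores, all $K$ explanations, with an alignment for each, can be computed in time $\tO(K^{1/2}n^2)$. In particular, time $\tO(n^{5/2})$ always suffices.
\end{thm}

\begin{proof}
Since slopes are integers, every breakpoint of $F$ satisfies $|t|\leq\sum_e|a_e|$. Let $W$ contain this interval in its interior, and let $b=O(n)$ be a power of two. Starting from unit squares, we merge rectangles alternately in the two directions until we reach the $b\times b$ blocks. There are $O(\log n)$ levels with $O(n^2)$ entries each. By Theorem \ref{merge} and Proposition \ref{width}(i), this takes time $\tO(n^2b)$.

An entry can now be evaluated by binary search. By Proposition \ref{blocks}, the reconstruction of $F$ takes time $\tO(Kn^2/b)$. Choosing $b$ close to $\sqrt K$ gives the bound. As $K$ is unknown, we try $k=1,2,4,\ldots$ with $b$ close to $\sqrt k$, and abandon each attempt after $k$ evaluations. The costs form a geometric series.

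Each piece in a table keeps pointers to the pieces that it came from. By evaluating $F$ inside each region and following these pointers, we obtain one alignment per explanation within the same time bound.
\end{proof}

In the classical model, an alignment is summarized by its numbers of mismatches and spaces. More generally, attach to each edge a vector in ${\bf Z}^2$ with entries bounded by a constant. The \emph{alignment polygon} is the convex hull of the sums of these vectors along all alignments. It is a lattice polygon of diameter $O(n)$, so it has $O(n^{2/3})$ vertices \cite{GBN}. This setting also includes a fixed integer substitution matrix with a variable gap penalty.

\begin{thm}\label{two}
An alignment polygon with $K$ vertices, with an alignment for each vertex, can be computed in time $\tO(K^{2/5}n^2)$. In particular, time $\tO(n^{34/15})$ always suffices.
\end{thm}

\begin{proof}
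The normal cone of each vertex meets one of the four segments $(\pm1,t)$ and $(t,\pm1)$, with $-1\leq t\leq1$, in an interval of positive length. Each segment gives a one-parameter problem with integer $a_e$ and at most $K$ pieces. The slope and intercept of a piece determine its vertex.

Put $Q=\lceil b^{1/3}\rceil$, and build the tables of the blocks separately on every Farey interval of order $Q$. By Theorem \ref{merge} and Proposition \ref{width}(ii), the total time is $\tO(n^2(Q^2+b/Q))=\tO(n^2b^{2/3})$. The reconstruction again takes time $\tO(Kn^2/b)$. We choose $b$ close to $K^{3/5}$, and we guess $K$ and recover alignments as before.
\end{proof}

\section{A Matching Lower Bound}

In this section scores come from a substitution matrix and a penalty for each space. A \emph{formula} is built from literals with the binary connectives $\wedge$ and $\vee$. Implied constants may depend on $d$.

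\begin{thm}\label{hard}
Fix $d\geq1$ and $0<\epsilon<1$, and put $\gamma=d+1+\frac1{d+1}$. There are a constant $\delta>0$ and an alphabet of size $O(1/\epsilon)$ with the following property. Suppose that Problem 2 can be solved in time $O(n^{\gamma-\epsilon})$ over this alphabet, when the free parameters are the gap penalty and $d-1$ substitution scores, and the other scores are integers of size $n^{O(1)}$. Then the satisfiability of formulas with $N$ variables and at most $2^{\delta N}$ leaves can be decided in time $O(2^{(1-\delta)N})$.
\end{thm}

For $d=1$ we have $\gamma=5/2$, and only the gap penalty varies. Theorem \ref{two} shows that this case becomes easier when the scores are bounded integers.

Put $\delta=\epsilon/(10\gamma^2)$ and let $N$ be large. We first describe the hard instances as programs that move a token along the integers. Let $\cal P$ be a nonempty set of positive integers with sum at most $2^{\delta N+o(N)}$. A \emph{reward} is a function
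\[ g(u)=g_0\,u+\sum_{P\in{\cal P}}g_P(u)\qquad(u\in{\bf Z}), \]
where $g_P$ has period $P$, and $g_0$ and all values of $g_P$ are integers with $O(N)$ bits. The token starts at $0$. A \emph{program} is a sequence of instructions of two kinds. When the token is at $u$, they act as follows:
\begin{itemize}
\item ${\sf Move}(g)$: either stay and earn $0$, or go to $u+1$ and earn $g(u)$.
\item ${\sf Offer}_i(g)$, for $1\leq i\leq d$: stay, and either decline and earn $0$, or accept and earn $t_i+g(u)$.
\end{itemize}
Let $\Phi(t)$ denote the largest possible total earnings.

\begin{prop}\label{encode}
Let a program with $L\leq2^{O(N)}$ instructions and a bound $t_{\max}\leq2^{O(N)}$ be given. In time $L\,2^{2\delta N+o(N)}$ one can construct two sequences of at most this length, over an alphabet of size $O(1/\delta)$, and scores such that $F-\Phi$ is a known affine function on $(0,t_{\max})^d$. The gap penalty is $t_1/2$, and $d-1$ substitution scores equal $t_i-t_1$ for $2\leq i\leq d$. All other scores are integers with $O(N)$ bits.
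\end{prop}

\begin{proof}
Append $L$ instructions ${\sf Move}(0)$. We may then require the token to finish at $L$, without changing $\Phi$. Put $\beta_0=0$. Let $\beta_r=\beta_{r-1}+2$ if instruction $r$ is a move, and $\beta_r=\beta_{r-1}+3$ if it is an offer. Put $J=\beta_{2L}+2L$. A \emph{route} is a sequence $0=j_0<j_1<\cdots<j_{4L}=J$ with increments $1$ or $2$.

\emph{Runs as routes.} Suppose that $j_{2r}\equiv\beta_r\pmod 2$ for all $r$. We read $(j_{2r}-\beta_r)/2$ as the position of the token. A move then has increments $(1,1)$ or $(2,2)$, which mean staying and advancing. An offer has increments $(1,2)$ or $(2,1)$, and we declare it accepted if $j_{2r-1}$ is even. So these routes correspond to the runs of the program.

For both kinds of instruction, the reward $g(u)$ is earned exactly when $j=j_{2r-1}$ has a certain parity. In that case $u-\lfloor j/2\rfloor$ is a constant depending only on $r$. This expresses the reward as a function $f_{2r-1}(j)$, which is zero for the other parity. We put $f_{2r}(j)=-\Omega$ if $j\not\equiv\beta_r\pmod2$, and $f_{2r}(j)=0$ otherwise. For a large enough $\Omega\leq2^{O(N)}$, the value $\Phi(t)$ is the maximum over all routes of
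\begin{equation}\label{route}
\sum_k f_k(j_k)\ +\ \sum_{i=1}^d t_i\cdot\#\{r:\hbox{ instruction $r$ is an ${\sf Offer}_i$ and $j_{2r-1}$ is even}\}.
\end{equation}

\emph{Rewards as words.} Put $B=\lceil2^{\delta N}\rceil$. We use two kinds of indicator functions of $j\in\{0,\ldots,J\}$. The first prescribes the parity of $j$ and the residue of $\lfloor j/2\rfloor$ modulo some $P\in\cal P$. The second prescribes the parity of $j$ and a lower bound on one base-$B$ digit of $\lfloor j/2\rfloor$. There are at most $2^{\delta N+o(N)}$ such functions. Every $f_k$ is an integer combination of them, with coefficients less than $B^E$ in absolute value for some $E=O(1/\delta)$.

Write each coefficient as a sum of exactly $BE$ terms from $\{0\}\cup\{\pm B^e:0\leq e<E\}$, and repeat each indicator $BE$ times. We obtain
\[ f_k(j)=\sum_{q=1}^{G}X_{k,q}\,Y_{j,q},\qquad G\leq2^{2\delta N+o(N)}. \]
Here $X_k$ is a word in $2E+1$ \emph{number letters}, and $Y_j$ is a word in two \emph{bit letters}.

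\emph{The sequences.} We use the additional letters $\#,*,\alpha_1,\ldots,\alpha_d$. The first sequence consists of segments $k=0,\ldots,4L$. Segment $k$ begins with $\#X_k$. It continues with $\alpha_i$ if $k=2r-1$ and instruction $r$ is an ${\sf Offer}_i$. It ends with $*$ unless $k=4L$. The second sequence consists of segments $j=0,\ldots,J$. Segment $j$ is $\#Y_j$, followed by $\alpha_1\cdots\alpha_d$ if $j$ is even.

For a large integer $Z$, we score the pair $(\#,\#)$ with $2Z$ and the pair $(*,\#)$ with $Z$. A number letter $X$ paired with a bit letter $Y$ scores $Z+XY$. The pair $(\alpha_i,\alpha_i)$ scores $t_i-t_1$. All other pairs are \emph{forbidden} and score $-Z$.

Call an alignment \emph{regular} if it has no forbidden pair, and every number letter and every $\#$ of either sequence is paired. Each of these letters contributes $Z$ when it lies in a pair that is not forbidden. We choose $Z\leq2^{O(N)}$ larger than twice the absolute value of the remaining score of any alignment. Then regular alignments are better than all others.

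In a regular alignment, let the $\#$ of segment $k$ be paired with that of segment $j_k$. Each $*$ accounts for at most one further $\#$, so $(j_k)$ is a route. The partners of the letters of $X_k$, and of an $\alpha_i$ following them, must lie before the next $\#$ of the second sequence. Hence $X_k$ is paired letter by letter with $Y_{j_k}$, and $\alpha_i$ can be paired exactly when $j_k$ is even. Pairing it saves two spaces and so gains $t_i>0$.

Conversely, every route arises from a regular alignment. The number of pairs other than $(\alpha_i,\alpha_i)$ is the same in all regular alignments. So the best score for a given route is (\ref{route}) plus a fixed affine function of $t_1$.
\end{proof}

We shall look at $\Phi$ only at \emph{sample points} $t=2H\,(k_1,\ldots,k_d)$. Here the $k_i$ are positive integers and $H$ is a large integer. The next proposition provides two program fragments. The first lets a reward depend on the sample point. The second is a variant of the grids with telescoping weights in \cite{AD,CKW}.

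\begin{prop}\label{gadgets}
\begin{enumerate}
\item[(i)] \emph{(Switch.)} Let $f_0=0,f_1,f_2,\ldots$ be a finite sequence of rewards with $|f_k-f_{k-1}|<H$ at all positions that the token can reach, and fix $i$. There is a sequence of offers, one for each $k$ with $f_k\neq f_{k-1}$, whose best earnings at a sample point are $f_{k_i}(u)$ plus a constant. The constant and the set of offers accepted depend only on $k_i$.
\item[(ii)] \emph{(Ramp.)} For $0\leq y\leq Y$, let $\rho(\cdot,y)$ be rewards with $\rho(\cdot,0)=0$ and $|\rho|\leq\Gamma/2$. There is a sequence of $Y$ moves in which the best earnings for going from $z$ to $z+y$ are $\Delta(z,y)=-\Gamma y^2+\rho(z,y)$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), use ${\sf Offer}_i\bigl(f_k-f_{k-1}-(2k-1)H\bigr)$. Accepting it earns $(2(k_i-k)+1)H+f_k(u)-f_{k-1}(u)$. This is positive if $k\leq k_i$ and negative otherwise. The accepted differences sum to $f_{k_i}(u)$.

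For (ii), give the $y$th move the reward
\[ g_y(u)=\Delta(u-y+1,y)-\Delta(u-y+1,y-1). \]
Then $g_y(u)-g_{y+1}(u)\geq2\Gamma-4\cdot\Gamma/2=0$. A token starting at $z$ makes its $q$th advance at instruction $q$ or later. This advance therefore earns at most $g_q(z+q-1)=\Delta(z,q)-\Delta(z,q-1)$. Equality holds for all $q$ if the token advances at the first $y$ instructions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Let $\varphi$ be a formula with $M\leq2^{\delta N}$ leaves. After adding $O(1)$ unused variables, we have $2^N=R^{d^2+2d+2}$ for a power of two $R$. Thus $R^{d+1}=2^{N/\gamma}$.

\emph{Assignments.} We divide the variables into groups whose assignments are indexed by
\[ a\in\{1,\ldots,R\},\qquad x_i\in\{0,\ldots,R-1\},\qquad\tau_i\in\{0,\ldots,R^d-1\}\qquad(1\leq i\leq d). \]
There remain $(d+1)\log_2R$ variables. We split them into as few groups as possible of size at most $g=\lceil\sqrt N\rceil$. To these groups we attach distinct primes $p_e\in[2^g,2^{g+1}]$, and we map the residues modulo $p_e$ onto the assignments of group $e$. Every integer $\lambda$ now assigns all the remaining variables. By the Chinese remainder theorem, each such assignment occurs for some $\lambda$ with
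\[ 0\leq\lambda<\Pi=\prod_e p_e\leq R^{d+1}2^{o(N)}. \]
We put $k_i=1+x_i+R\tau_i$ and $x=1+\sum_ix_iR^{i-1}$. The sample points with $1\leq k_i\leq R^{d+1}$ then correspond to the pairs $(x,\tau)$, and $1\leq x\leq R^d$.

\emph{A network for the formula.} A formula can be drawn as a network of unit steps east and north, joining the southwest and northeast corners of a rectangle. A leaf is a step east followed by a step north, with its literal written on the middle vertex. For $\wedge$, we join two networks in series. For $\vee$, we place them in the northwest and southeast corners of a rectangle whose width and height exceed the sums of theirs by one, and connect them in parallel along its boundary. The formula is true exactly when some path through the network avoids all false literals. The paths have at most four steps per leaf.

Let $\top_1,\top_2$ be two leaves that are always true, and call the vertex of $\top_1$ the \emph{prize}. Join $R$ copies of the network of $(\top_1\wedge\varphi)\vee\top_2$ in series, one \emph{stage} for each value of $a$. Describe a vertex by $(s,v)$, where $s$ counts all steps and $v$ counts steps north. Put $\Lambda=4(M+2)$. The total number $S$ of steps satisfies $R\leq S\leq\Lambda R$. The translates of this chain by $(0,\Lambda\lambda)$, for $\lambda\in{\bf Z}$, are disjoint. Given $(x,\tau)$, we evaluate the literals in stage $a$ of translate $\lambda$ at the assignment $(a,x,\tau,\lambda)$.

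A \emph{walk} is a sequence $v_0,\ldots,v_S$ with $0\leq v_0\leq\Lambda\Pi$ and increments $\eta_s=v_s-v_{s-1}\in\{0,1\}$. It scores $1$ for each prize, $-R$ for each false literal, and $-R$ for each step that is not an edge of a translate. A walk collects at most $R$ prizes, so a walk of positive score has no penalty and stays in one translate. The walks through the leaves $\top_2$ score $0$. Hence the best score $\Psi(x,\tau)$ of a walk is nonnegative. It is positive exactly when $\varphi(a,x,\tau,\lambda)$ is true for some $a$ and $\lambda$.

We write the score of step $s$, together with the vertex that it reaches, as
\[ \omega_s(x,v_{s-1},\eta_s)+\sum_{i=1}^d\pi_{s,i}(\tau_i,v_s), \]
where $\pi_{s,i}\leq0$ collects the penalties for literals in the group of $\tau_i$. As a function of $v$, the term $\pi_{s,i}$ has period $\Lambda$, and $\omega_s$ is a sum of functions with periods in ${\cal P}=\{\Lambda p_e\}$. Moreover $-2R\leq\omega_s\leq1$.

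\emph{The program.} A switch that depends on $x_i$ needs about $R^{d+1}$ offers, so we cannot afford one at every step. Instead we make the token travel at a speed that reveals $x$. Put $\Gamma=4S$ and $h=\Gamma(2\Lambda x+1)$. Then $h$ is a sum of $d$ terms, the $i$th of which depends only on $k_i$. The program has four parts:
\begin{enumerate}
\item $\Lambda\Pi$ instructions ${\sf Move}(0)$.
\item $d$ switches that together pay $-hu$.
\item For each $s=1,\ldots,S$, a ramp followed by $d$ switches that pay $\pi_{s,i}(\tau_i,u)$. The ramp has $Y=\Lambda R^d+1$ and
\[ \rho_s(z,\Lambda x'+\eta)=\omega_s\bigl(x',\,z-\Lambda x'(s-1),\,\eta\bigr)\qquad(1\leq x'\leq R^d,\ \eta\in\{0,1\}), \]
with $\rho_s(z,y)=0$ for all other $y$.
\item $d$ switches that together pay $hu$.
\end{enumerate}
The hypotheses of Proposition \ref{gadgets} hold for a suitable $H\leq2^{O(N)}$.

Fix a sample point, and let the token advance by $y_s$ on ramp $s$. Apart from constants, parts 2 and 4 pay $h\sum_sy_s$. We have
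\[ hy-\Gamma y^2=\Gamma\Lambda x(\Lambda x+1)-\Gamma(y-\Lambda x)(y-\Lambda x-1). \]
Let $C$ be the sum of $S\Gamma\Lambda x(\Lambda x+1)$ and the constants of all switches. If some $y_s$ is neither $\Lambda x$ nor $\Lambda x+1$, the run earns at most $C-2\Gamma+S<C$.

Otherwise write $y_s=\Lambda x+\eta_s$. The position after ramp $s$ is $v_s+\Lambda xs$ for a walk $(v_s)$, and every walk occurs in this way. Since $\pi_{s,i}$ has period $\Lambda$, the best such run earns $C$ plus the score of the walk. We conclude that
\begin{equation}\label{answer}
\Phi(t)=C+\Psi(x,\tau).
\end{equation}

\emph{Deciding satisfiability.} A switch in part 3 has at most $R^d$ offers, because $\tau_i$ is constant on runs of $R$ consecutive values of $k_i$. So the program has $O(\Lambda\Pi+R^{d+1}+S\Lambda R^d)\leq M^2R^{d+1}2^{o(N)}$ instructions. Proposition \ref{encode}, with $t_{\max}=3HR^{d+1}$, turns it into sequences whose length $n$ satisfies
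\[ 2^{N/\gamma}\leq n\leq2^{(1/\gamma+5\delta)N}. \]
The fixed scores thus have size $n^{O(1)}$. We solve Problem 2 for these sequences.

At a sample point, all optimal runs accept the same offers. So $F$ is affine near this point, with a slope vector that we know in advance. We look up the explanation with this slope, and (\ref{answer}) gives $\Psi(x,\tau)$. With prefix sums for the slopes and the constants, all sample points together take time $\tO(n^d)$. The formula is satisfiable exactly when some $\Psi(x,\tau)$ is positive. The total time is $O(n^{\gamma-\epsilon})$, and
\[ (1/\gamma+5\delta)(\gamma-\epsilon)\ \leq\ 1-\epsilon/\gamma+5\delta\gamma\ =\ 1-\epsilon/(2\gamma)\ \leq\ 1-\delta.\qedhere \]
\end{proof}

A cost of $n^2\sqrt q$ for $q$ alignments also appears in the work of Cassis, Kociumaka and Wellnitz \cite{CKW}, in a reduction from all-pairs shortest paths. There the scores are fixed, the sequences are edited between queries, and the alphabet grows with $n$. In Theorem \ref{hard} the sequences are fixed and only the parameters change.

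\section{Local Alignment and Several Parameters}

In local alignment, a path may begin and end at any vertex. Theorem \ref{one} extends to this case. For each block we also tabulate the best score of a path inside it that ends at a given output, that starts at a given input, or that is unrestricted. Ordinary polygon propagation does this in time $O(b^3)$ per block, and so in time $O(n^2b)$ overall. In Proposition \ref{blocks}, we let $\phi_v$ be the best score of any path ending at $v$. The new functions add $O(b)$ terms per block to the maxima taken there.

For $d\geq2$, the pieces of an entry are polyhedra, and the nesting used in Section 3 is lost. We can still save almost a full factor of $n$ when $d$ is large, by storing the Legendre transform of each entry.

\begin{thm}\label{many}
Fix $d$, and let the $a_e$ be integers of size $n^{O(1)}$. Then Problem 2 can be solved in time $\tO(n^{d+1+2/(d+2)})$.
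\end{thm}

\begin{proof}
Choose a cube $U\subset{\bf R}^d$ of side $n^{O(1)}$, centered at the origin, whose interior meets the region of every explanation. For a finite entry $f$ of a rectangle with sides at most $s$, put
\[ w(c)=\min_{t\in U}\,\bigl(f(t)-c\cdot t\bigr). \]
We store $w(c)$ and a minimizer $t_c$ for all $O(s^d)$ integer points $c$ of a cube that contains the slopes of all paths. The function $w$ is concave, and $-t_c$ is a supergradient at $c$. For $t\in U$ we have $w(c)+c\cdot t\leq f(t)$, with equality if $c$ is the slope of an optimal path. So evaluating $f$ on $U$ amounts to maximizing a concave function over the stored points.

This takes time $\tO(1)$ by cutting planes, as in \cite{OWW}. We maintain a polytope $P$ that contains all stored points better than the best one seen. Let $z$ be its centroid. If the lattice width of $P$ exceeds a suitable constant, the flatness theorem shows that every translate of $\frac12P$ contains an integer point. So $P$ has volume at least $1$, and $z+\frac12(P-z)$ contains an integer point $c$. If the supergradient of the objective at $c$ vanishes, we are done. Otherwise it gives a cut through $c$. Now $P$ contains $c+\frac12(P-z)$, whose centroid is $c$, so by Gr\"unbaum's inequality the cut removes a fixed fraction of the volume.

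After $O(\log n)$ cuts the lattice width is bounded, and we recurse on $O(1)$ lattice hyperplanes. In fixed dimension, the integer points and flat directions needed here can be found in time polynomial in the bit size \cite{Lenstra}.

Conversely, $w(c)$ is the value of a linear program over $\{(t,y):t\in U,\ y\geq f(t)\}$. This polyhedron is defined by inequalities with $O(\log n)$ bits, and evaluating $f$ is a separation oracle for it. By the equivalence of separation and optimization \cite[Theorem 6.4.9]{GLS}, we obtain $w(c)$ and $t_c$ from $\tO(1)$ evaluations of $f$.

We build the blocks by merging rectangles as before. An entry of a merged rectangle is evaluated by trying all $O(s)$ vertices of the common side, so its stored data cost $\tO(s^{d+1})$. All blocks together cost $\tO(n^2b^{d+1})$.

Finally we solve the same linear programs for $F$ and each of the $O(n^d)$ possible slopes $c$, using Proposition \ref{blocks}. The function $w(c)+c\cdot t$ is an explanation exactly when the set of minimizers has dimension $d$. At most $2d$ further linear programs decide this. The total time is $\tO(n^2b^{d+1}+n^{d+2}/b)$, and we choose $b$ close to $n^{d/(d+2)}$.
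\end{proof}

\section{Summary}

Our results have the following consequences for parametric inference:
\begin{itemize}
\item Optimal alignments for different parameter values can share most of their computation. With one free parameter, after preprocessing in time $\tO(n^2b)$, the optimal score for any parameter value takes time $\tO(n^2/b)$.
\item The dependence of a global or local alignment on one parameter can be computed completely in time $\tO(n^{5/2})$.
\item For global alignment this exponent is optimal, unless the satisfiability of large formulas can be sped up exponentially. Under that assumption, parametric alignment is polynomially harder than a single alignment, even though its output has only $O(n)$ explanations.
\end{itemize}

Three questions are left open. We do not know whether the classical polygon can be computed in time $n^{2+o(1)}$. For $d\geq2$, the exponents in Theorems \ref{hard} and \ref{many} do not agree. Finally, our algorithms rely on the Monge inequality, which can fail when there is a penalty for opening a gap. The lower bound applies to such affine gap models, since they contain the linear one, but our upper bounds do not.

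\end{document}
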